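\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defNew}{Definition}

\def\X{{\mathbf X}}
\def\cT{{\mathcal T}}
\def\cA{{\mathcal A}}
\def\cF{{\mathcal F}}
\def\1{{\mathbf 1}}
\def\E{{\mathbb E}}
\def\hd{{\widehat d}}
\def\hs{{\widehat s}}
\def\hA{{\widehat A}}
\def\hB{{\widehat B}}

\title{The Sharp Threshold for Reconstructing a Tree Metric from Randomly Selected Distances with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distances in phylogenetics and network tomography are modeled as path lengths in a tree. Such distances need not be smaller within clusters than between them, so guarantees for linkage clustering from random measurements do not apply. We determine how many randomly selected distances are needed in this setting. Each distance between the $N$ leaves of an arbitrary binary tree is observed with probability $p$, and each observation is replaced by an adversarial value with probability $q<1/2$. For $\log N\ll n\le N/2$, exact recovery of the splits with at least $n$ leaves on each side has a sharp threshold at
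\[
p=\frac{\log N}{n\bigl(1-2\sqrt{q(1-q)}\bigr)}.
\]
Above it a polynomial-time algorithm succeeds on every tree, and below it no estimator does. In particular, $O(N\log N)$ random distances resolve all splits with sides of linear size. The outlier fraction $1/2$ is optimal, and the algorithm also tolerates bounded noise of the largest possible order.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A phylogeny or a routing tree is usually inferred from pairwise measurements between its leaves. These are costly, and often the analyst does not choose which ones are available. Eriksson \cite{eriksson12} proposed a useful way to quantify what a random batch of measurements reveals: give up the smallest clusters, and ask for the exact hierarchy down to size $n$. He analyzed single linkage at sampling rates of order $(\log N)/n$, and left robustness to outliers as future work.

That analysis needs similarities inside a cluster to exceed those leaving it. This holds for ultrametrics, such as evolutionary distances under a molecular clock. It fails for general \emph{tree metrics}, the standard model for evolutionary distances and for end-to-end network delays. A fast-evolving species, or a host behind a slow link, is far from everything, including its closest relatives. In terms of similarities, every item carries an unknown additive bias. We therefore ask: \emph{At what rate must the distances of a tree be sampled at random to resolve it down to size $n$, if no clock is assumed and a constant fraction of the measurements is wrong?}

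Deciding whether a partial distance matrix extends to a tree metric is NP-complete \cite{fkw}. Dress, Huber and Steel \cite{lasso} study which sets of exact distances determine a whole tree, and Bernstein \cite{bernstein} characterizes the sets on which arbitrary values can be completed. Algorithms with a near-linear number of measurements choose them adaptively \cite{eriksson11,ks12,skbx}. For example, \cite{eriksson11} handles outliers with $O(N\log^2N)$ selected similarities, for balanced hierarchies and outlier rates below $1-1/\sqrt2$. Random measurements have been analyzed for points on a line \cite{girao} and for quartet topologies \cite{quartets}. Quartets are not available here, since a random graph of degree $O(\log N)$ has only polylogarithmically many $4$-cycles. Indeed, on any forest of observed pairs the biases alone can produce arbitrary values. We know of no earlier guarantee for general tree metrics from a near-linear number of random distances, even without noise or outliers.

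We answer the question with a sharp constant and a polynomial-time algorithm, with no balance assumption (Theorems~\ref{thm:main} and~\ref{thm:converse}). We also show that the algorithm's tolerance to outliers is optimal, and that its tolerance to bounded noise is optimal up to a constant factor (Theorem~\ref{thm:limits}).

The main idea is to treat distances as phases. A tree metric has high rank and entries on many scales. Yet for every frequency $\xi$, the matrices $\cos(\xi d_{ij})$ and $\sin(\xi d_{ij})$ agree on most entries with matrices of bounded factorization norm. They can therefore be learned from $O(N)$ corrupted entries, and a few frequencies together reveal most of the distances. We refine this estimate into one exact split and the distance of every leaf from it. This removes the biases, and the rest of the tree is found from the top down.

Several tools are borrowed. The regression step follows max-norm matrix completion \cite{srebro}. Frequencies are combined by self-correction \cite{blr} and phase estimation \cite{kitaev}. The refinement is analyzed like the decoding of expander codes \cite{sipser}, and removing biases through a root is the classical Farris transform \cite{semple}. The semidefinite program used for a single split, and the constant $1-2\sqrt{q(1-q)}$, come from the two-community censored block model \cite{abbs,hwx,bandeira}.

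Section~\ref{sec:hier} gives the model and the algorithm, and Section~\ref{sec:main} the results. Section~\ref{sec:conc} discusses their limitations. The longer proofs are in the Appendix.

\section{Tree Metrics and Notation}
\label{sec:hier}

Let $\X=\{1,\dots,N\}$ be the leaf set of an unrooted binary tree $\cT$. Logarithms are natural.

\begin{defNew}
Deleting an edge of $\cT$ divides $\X$ into a \textbf{split} $A\mid B$, whose sides are called \textbf{clusters}. The \textbf{pruning} $\cT_n$ is the set of splits with $|A|,|B|\ge n$.
\end{defNew}

\begin{defNew}
Give each internal edge of $\cT$ a positive length, and each edge at a leaf an arbitrary real length. The \textbf{tree metric} $d_{ij}$ is the total length of the path between leaves $i$ and $j$.
\end{defNew}

To translate to similarities, take a rooted hierarchy and let $h_{ij}$ be the depth of the last common ancestor of $i$ and $j$. For any biases $b_i$, the similarities $s_{ij}=h_{ij}+b_i+b_j$ give a tree metric $d_{ij}=-2s_{ij}$. The branching processes of \cite{eriksson12} are the case $b=0$.

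Independently for each unordered pair, let
\[
W_{ij}=\begin{cases}
+1&\text{with probability }p(1-q)\quad\text{(a \emph{clean} pair)},\\
-1&\text{with probability }pq\quad\text{(an \emph{outlier})},\\
0&\text{with probability }1-p\quad\text{(unobserved)}.
\end{cases}
\]
Set $W_{ii}=0$ and $\Omega_{ij}=|W_{ij}|$. We see a value $\hd_{ij}$ whenever $\Omega_{ij}=1$, but not the sign of $W_{ij}$. Clean pairs satisfy $|\hd_{ij}-d_{ij}|\le\eta$. Subject to this, all values are chosen by an adversary who knows $d$ and $W$, but not the coin flips of the algorithm. Outliers with random locations and arbitrary values are also the model of \cite{eriksson11,bateni}. We write
\[
I(q)=1-2\sqrt{q(1-q)},\qquad \ell=\frac{\log N}{\log(pN)}.
\]

Algorithm~\ref{alg:main} maintains a partition $\hA,\hB$ of $\X$ and estimates $y_i$ of the distance from each leaf to a root between the two parts. To \emph{assign $i$ using $(u,v)$} means to set $y_i=\max(u,v)$, and to place $i$ in $\hA$ if $u>v$ and in $\hB$ otherwise. The median of an empty list is $0$. The constants $\delta,\rho,K$ depend only on $q$ and a slack $\epsilon>0$, and are fixed in the Appendix. The routine {\tt split} is defined below.

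\begin{algorithm}[h]
\caption{{\tt calibratedSplitting}}\label{alg:main}
\textbf{Given:} the observations $\hd$, the parameters $p,q,\epsilon,n$, a noise bound $\eta>0$, and a bound $R\ge\max(\eta,\max|d_{ij}|)$.

\textbf{Clustering Process:} Put $f=K\ell\eta$, $g=f/5$ and $m=\max(n,N/3)$.
\begin{enumerate}
\item Compute the rough completion $D$ of Proposition~\ref{prop:complete}.
\item For each ordered triple $(a,b,c)$ of distinct items, place $a\in\hA$ and $b\in\hB$, with
\[
y_a=\tfrac12(D_{ab}+D_{ac}-D_{bc}-f),\quad y_b=\tfrac12(D_{ab}+D_{bc}-D_{ac}+f).
\]
Assign every other $i$ using $(D_{ib}-y_b,\,D_{ia}-y_a)$. Keep the triple if $|\hA|,|\hB|\ge m-2\delta N$. If fewer than $\delta N^3/48$ triples are kept in all, return $\emptyset$.
\item For each kept triple:
\begin{enumerate}
\item For $\lceil2\ell\rceil$ rounds, simultaneously assign every $i$ using $(u_i,v_i)$. Here $u_i$ and $v_i$ are the medians of $\hd_{ij}-y_j$ over the observed pairs with $j\in\hB$ and $j\in\hA$, respectively.
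\item Put $\hs_{ij}=(y_i+y_j-\hd_{ij})/2$. Starting from $\hA$ and $\hB$, recursively apply {\tt split}$(C,\hs,g)$ to every set $C$ of size at least $n$. Abandon the triple if a call fails to divide its set.
\item Record the splits $C\mid\X\setminus C$, over all sets $C$ obtained (including $\hA,\hB$), whose sides both have size at least $n$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} the most frequent record.
\end{algorithm}

\subsection{Canonical Subproblem}

Once the biases are removed, the basic task is to divide a known cluster $C$ into its children, which may be very unequal in size. For a level $t$, set $Y_{ij}=1$ if $\hs_{ij}>t$, $Y_{ij}=-1$ if $\hs_{ij}\le t$, and $Y_{ij}=0$ if the pair is unobserved. Over matrices indexed by $C$, find a feasible $Z$ within $1/(2N)$ of the optimum of
\[
\max\{\langle Y,Z\rangle:\ Z\succeq0,\ Z_{ii}=1\text{ for all }i\}.
\]
Let $\Pi(t)$ be the partition of $C$ by the signs in the first row of $Z$. The routine {\tt split}$(C,\hs,g)$ finds the smallest observed value $t_0$ for which $\Pi(t_0)$ has two parts, and returns $\Pi(t_0+2g)$.

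Let $W_C$ be the submatrix of $W$ on $C$, and let $\Lambda_C=\operatorname{diag}(W_C\1)-W_C$. Without outliers this is the Laplacian of the sampling graph on $C$. The following condition on it replaces the connectivity condition of \cite{eriksson12}.

\begin{proposition}
\label{prop:split}
Suppose $x^\top\Lambda_Cx\ge\|x\|^2$ for all $x\perp\1$. Let $C_L,C_R$ be nonempty sets that partition $C$. Suppose that, for some $h$, clean pairs satisfy $|\hs_{ij}-h|\le g$ between the parts and $\hs_{ij}\ge h+4g$ within them. Then {\tt split} returns $\{C_L,C_R\}$, and $|t_0-h|\le g$.
\end{proposition}
\begin{proof}
Suppose that $Y_{ij}=\sigma_i\sigma_j$ on all clean pairs, for some $\sigma\in\{\pm1\}^C$. Then $Y_{ij}\sigma_i\sigma_j\ge W_{ij}$ for every pair. For feasible $Z$ put $Z'_{ij}=\sigma_i\sigma_jZ_{ij}$, so that $Z'\succeq0$ and $Z'_{ij}\le1$. Since $\Lambda_C\1=0$, we have $\Lambda_C\succeq \mathrm{Id}-\1\1^\top/|C|$, and therefore
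\[
\langle Y,\sigma\sigma^\top-Z\rangle\ge\sum_{i,j}W_{ij}(1-Z'_{ij})=\langle\Lambda_C,Z'\rangle\ge\frac1{|C|}\sum_{i,j}(1-Z'_{ij}).
\]
The computed $Z$ thus has every $Z'_{ij}\ge1/2$, and $\Pi(t)$ is the partition given by $\sigma$.

For $t<h-g$ this applies with $\sigma=\1$, so $\Pi(t)$ is trivial. For $h+g\le t\le h+3g$ it gives $\Pi(t)=\{C_L,C_R\}$. The matrix $Y$ changes only at observed values, so $h-g\le t_0\le h+g$. Hence $t_0+2g$ lies in the second range.
\end{proof}

\section{Main Results}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Fix $q\in[0,1/2)$ and $\epsilon>0$. There is a constant $K=K(q,\epsilon)$ with the following property. Let $\cT$ be any binary tree whose internal edges have length at least $K\ell\eta$. Let $n\le N/2$ and
\begin{equation}
\label{eq:rate}
p\ge(1+\epsilon)\frac{\log N}{n\,I(q)}.
\end{equation}
Then, with probability $1-o(1)$, Algorithm~\ref{alg:main} returns exactly $\cT_n$. It also yields, to within $K\ell\eta$, the distance between every two leaves separated by a split of $\cT_n$. The running time is polynomial in the input size and $\log(R/\eta)$. The $o(1)$ term tends to zero as $N\to\infty$, uniformly over $n$, $p$, the tree, its edge lengths and the adversary.
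\end{theorem}

If the clean measurements are exact, then $\eta$ can be taken arbitrarily small, at a cost polynomial in $\log(1/\eta)$. The sampling rate thus does not depend on the edge lengths.

The theorem follows from Proposition~\ref{prop:split} and two further propositions. The first shows that a linear number of observations reveals most of the distances. It needs no lower bound on the edge lengths.

\begin{proposition}
\label{prop:complete}
Fix $q\in[0,1/2)$ and $\rho\in(0,1)$. There is a constant $K_1=K_1(q,\rho)\ge1$ and a randomized algorithm, polynomial in the input size and $\log(R/\eta)$, with the following guarantee. For every tree metric with $|d_{ij}|\le R$, with probability at least $1-K_1/\sqrt{pN}$, it returns a symmetric matrix $D$ such that $|D_{ij}-d_{ij}|\le K_1\eta$ for all but $\rho^2N^2$ ordered pairs.
\end{proposition}
\begin{proof}
See Section~\ref{app:complete}.
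\end{proof}

The adversary can influence which entries of $D$ are wrong. The second proposition removes these errors, using only properties of $W$ that hold with probability $1-o(1)$ (Lemma~\ref{lem:pattern} in the Appendix).

\begin{proposition}
\label{prop:root}
In the setting of Theorem~\ref{thm:main}, suppose $N$ is large and the conclusions of Lemma~\ref{lem:pattern} and Proposition~\ref{prop:complete} hold. If Step~2 returns $\emptyset$, then $\cT_n=\emptyset$. Otherwise, for more than half of the kept triples, Step~3(a) ends with a true split $\hA\mid\hB$ whose sides have size at least $N/4$, and there is a point $o$ on its edge with $|y_i-d(i,o)|\le g-\eta$ for every $i\in\X$.
\end{proposition}
\begin{proof}
See Section~\ref{app:root}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:rate} we have $pN\to\infty$, so the hypotheses of Proposition~\ref{prop:root} hold with probability $1-o(1)$. If Step~2 returns, its answer is correct. Otherwise take a triple in the majority, and root $\cT$ at $o$.

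Let $C$ be a cluster of this rooted tree, contained in $\hA$ or $\hB$, with $|C|\ge n$. Let $h$ be the depth of its top vertex. For $i,j\in C$, the quantity $(d(i,o)+d(j,o)-d_{ij})/2$ is the depth of their last common ancestor. It equals $h$ if they lie in different children of $C$, and is at least $h+f=h+5g$ otherwise. On clean pairs, $\hs_{ij}$ is within $g$ of this quantity. Since $n\le|C|\le3N/4$, Lemma~\ref{lem:pattern}(c) applies, and Proposition~\ref{prop:split} shows that $C$ is divided correctly. By induction, the sets obtained are true clusters and include every such $C$. Every split of $\cT_n$ has such a $C$ as one side, so the record is $\cT_n$.

Now let $i,j$ be separated by a split of $\cT_n$. If they lie on opposite sides of $o$, estimate $d_{ij}$ by $y_i+y_j$. Otherwise the smallest rooted cluster containing both has more than $n$ items, so it was divided. Use $y_i+y_j-2t_0$, with the $t_0$ found for that cluster. In both cases the error is at most $4g<K\ell\eta$. The median over the kept triples, with missing estimates set to $0$, has the same accuracy. Finally, each of the at most $N^3$ triples makes fewer than $N$ calls to {\tt split}.
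\end{proof}

For a rooted hierarchy without biases, one can simply apply {\tt split} recursively from $\X$. The clusters containing a given item form a single chain, so the proof of Lemma~\ref{lem:pattern} applies to them. Hence, if the noise in the clean similarities is at most $g$ and successive depths differ by at least $5g$, all rooted clusters of size at least $n$ are recovered at rate \eqref{eq:rate}. This answers the outlier question of \cite{eriksson12} for its branching model.

\subsection{Optimality of the Sampling Rate and Noise Tolerance}

The rate \eqref{eq:rate} cannot be lowered, even for ultrametrics with exact clean measurements.

\begin{theorem}
\label{thm:converse}
Fix $q\in[0,1/2)$ and $\epsilon\in(0,1)$. Suppose $n\le N/2$, $n/\log N\to\infty$, and
\[
p\le(1-\epsilon)\frac{\log N}{n\,I(q)}.
\]
For every estimator there is a binary ultrametric with integer distances at most $5N$, and an adversary with $\eta=0$, for which the estimator returns $\cT_n$ with probability $o(1)$.
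\end{theorem}
\begin{proof}
See Section~\ref{app:converse}.
\end{proof}

Thus, for fixed $\tau\in(0,1]$ and $c>0$, resolving the tree down to size $cN^\tau\le N/2$ takes
\[
(1+o(1))\,\frac{N^{2-\tau}\log N}{2c\,I(q)}
\]
random distances in expectation. Dropping the molecular clock costs nothing to first order. Outlier rates of $10\%$ and $20\%$ multiply the cost by $2.5$ and $5$. The other two numerical hypotheses of Theorem~\ref{thm:main} are also necessary.

\begin{theorem}
\label{thm:limits}
Let $2\le n\le N/2$.
\begin{enumerate}
\item[(a)] If $q\ge1/2$, no estimator recovers $\cT_n$ with worst-case probability above $1/2$, even when $p=1$ and $\eta=0$.
\item[(b)] Let $q=0$, $pN\ge2$ and $\eta>0$. Over trees with internal edge lengths at least $\ell\eta/32$, no estimator recovers $\cT_n$ with worst-case probability above $1/2+o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{app:limits}.
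\end{proof}

With complete data, noise below half the shortest edge length can be tolerated \cite{atteson}. Theorems~\ref{thm:main} and~\ref{thm:limits} show that under random sampling the tolerable fraction has order exactly $\log(pN)/\log N$.

\section{Conclusions}
\label{sec:conc}

We have found the sampling rate at which random distances determine a binary tree down to a given size, for every outlier fraction below one half, and shown that it is attained in polynomial time. The algorithm is designed for the proof, and we do not claim that it is practical. It uses additivity along the tree, so it does not cover similarities that satisfy only an ordinal condition such as the Tight Clustering condition of \cite{eriksson11,eriksson12}.

Some restriction on branching appears to be needed for efficiency. If arbitrary degrees are allowed, consider an ultrametric with two distance values and one cluster of size $n$. When $p=1$ and every outlier reports the smaller value, the data are a random graph $G(N,q)$ with a planted $n$-clique. For fixed $q>0$, no polynomial-time recovery is known when $n=o(\sqrt N)$. Faster algorithms, and thresholds under stochastic noise, are natural next questions.

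\section{Appendix}

Fix $\delta\in(0,1/36]$ such that $(1-2\delta)(1-10\delta)(1+\epsilon)>1$. The supremum of $1-(1-q)e^{-\lambda}-qe^{\lambda}$ over $\lambda>0$ is $I(q)$. Fix $\lambda>0$ at which this expression is at least $(1-\delta)I(q)$, and set
\[
\beta=\min\Bigl\{1,\frac{\delta I(q)}{2\lambda}\Bigr\},\qquad
\rho=\min\Bigl\{\frac\beta{32},\frac\delta{500}\Bigr\},\qquad
K=5\bigl(3K_1(q,\rho)+4\bigr).
\]

\subsection{Lemma~\ref{lem:pattern}}

Let $\cA$ be the family of clusters of size between $(1-9\delta)n$ and $3N/4$. Let $\cA_i$ consist of those members of $\cA$ that contain $i$ or have size at least $N/4$.

\begin{lemma}
\label{lem:pattern}
Under \eqref{eq:rate}, the following hold with probability $1-o(1)$, where $K_0$ is an absolute constant.
\begin{enumerate}
\item[(a)] $\sum_{j\in C}W_{ij}\ge\beta p|C|$ for every $i\in\X$ and $C\in\cA_i$.
\item[(b)] $\|\Omega-\E\Omega\|\le K_0\sqrt{pN}$.
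\item[(c)] $x^\top\Lambda_Cx\ge\|x\|^2$ for every $C\in\cA$ and $x\perp\1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Root $\cT$ at any internal vertex. Every cluster is a set of descendants or the complement of one. The descendant sets containing $i$ form a chain under inclusion. Those of size at least $N/4$ are covered by four chains, because the minimal ones are disjoint. Their complements are covered by four more. Hence $\cA_i$ is covered by nine chains.

Fix $i$ and a chain. Order $\X\setminus\{i\}$ so that the sets $C\setminus\{i\}$ in the chain are prefixes. Let $S_k$ be the sum of $W_{ij}-2\beta p$ over the first $k$ items, and put $\kappa=(1-2\delta)I(q)$. Then
\[
\E e^{-\lambda(W_{ij}-2\beta p)}\le e^{2\lambda\beta p}\bigl(1-p(1-\delta)I(q)\bigr)\le e^{-p\kappa}.
\]
So $\exp(-\lambda S_k+kp\kappa)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, the probability that $S_k\le0$ for some $k\ge(1-10\delta)n$ is at most $\exp(-(1-10\delta)np\kappa)=o(1/N)$. Take a union bound over the $9N$ choices of item and chain. Since \eqref{eq:rate} forces $n\ge\log N$, every $C\in\cA$ has $|C|-1\ge(1-10\delta)n$ for large $N$. We obtain $\sum_{j\in C}W_{ij}>2\beta p(|C|-1)\ge\beta p|C|$.

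(b) We use \cite[Corollary 3.12 and Remark 3.13]{bvh}. Let $H$ be a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent, centered and bounded by $2$, with $\sum_j\E H_{ij}^2\le\sigma^2$ for every $i$. Then $P(\|H\|\ge5\sigma+t)\le ke^{-ct^2}$ for an absolute $c>0$. Every $C\in\cA$ has $p|C|\ge\frac34\log N$, and $|\cA|\le4N$. Taking $t$ to be a large multiple of $\sqrt{\log N}$ gives (b), and also
\[
\|W_C-\E W_C\|\le K_0\sqrt{p|C|}\qquad\text{for all }C\in\cA.
\]

(c) For $x\perp\1$ we have $x^\top(\E W_C)x=-p(1-2q)\|x\|^2\le0$. With (a) and the last display,
\[
x^\top\Lambda_Cx\ge\bigl(\beta p|C|-K_0\sqrt{p|C|}\bigr)\|x\|^2.
\]
The coefficient exceeds $1$ for large $N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:complete}}
\label{app:complete}

Put $\gamma=1-2q$, $\alpha=\gamma\rho^2/1440$ and $k=6/\alpha$. By taking $K_1$ large we may assume $\alpha N\ge1$. Unmarked sums in this section run over pairs $i<j$. Let $\cF$ be the set of real $N\times N$ matrices $F$ with $|F_{ij}|\le1$ that can be written as
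\[
F_{ij}=\langle a_i,b_j\rangle,\qquad \|a_i\|^2\le k,\quad\|b_j\|^2\le k,
\]
for vectors of any dimension. This set is described by semidefinite constraints on a Gram matrix.

\subsubsection{Approximation at Every Frequency}

Start from the single part $\X$. While some part has more than $\alpha N$ items, divide it into sets $P,Q$ by an edge of $\cT$ that leaves at least a third of the part on each side. Such an edge exists because $\cT$ is binary. Every path from $P$ to $Q$ uses this edge, so $d_{ij}$ has the form $u_i+v_j$ on each of the rectangles $P\times Q$ and $Q\times P$. The final parts have sizes in $(\alpha N/3,\alpha N]$. We thus obtain at most $k$ disjoint rectangles, which cover all but at most $\alpha N^2$ ordered pairs.

Let $\varphi$ be $\cos$ or $\sin$, and let $\xi$ be real. Define $F^*_{ij}=\varphi(\xi d_{ij})$ on covered pairs and $F^*_{ij}=0$ elsewhere. By the angle addition formulas, $\varphi(\xi u_i+\xi v_j)$ is the inner product of a unit vector depending on $i$ and one depending on $j$. Concatenate these vectors over the rectangles, using zero for a row or column outside a rectangle. This shows that $F^*\in\cF$.

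\subsubsection{A Uniform Deviation Bound}

Define
\[
\Delta=\sup_{F,F'\in\cF}\Bigl|\sum(W_{ij}-p\gamma)\,|F_{ij}-F'_{ij}|\Bigr|,
\]
and note that $\E W_{ij}=p\gamma$. Let $\zeta_{ij}$ be independent uniform signs. Symmetrization, the contraction principle for the map $t\mapsto|t|$ \cite[Lemma 6.3 and Theorem 4.12]{lt}, and the triangle inequality each cost a factor $2$. Together with Grothendieck's inequality, whose constant is below $2$, they give
\[
\E\Delta\le8\,\E\sup_{F\in\cF}\Bigl|\sum\zeta_{ij}\Omega_{ij}F_{ij}\Bigr|
\le16k\,\E\max_{x,z\in\{\pm1\}^N}\sum\zeta_{ij}\Omega_{ij}x_iz_j .
\]
Given $\Omega$, each of the last $4^N$ sums is subgaussian with variance parameter $V=\sum\Omega_{ij}$. Their expected maximum is therefore at most $\sqrt{2V\log 4^N}$. Since $\E V\le pN^2/2$, we get $\E\Delta\le20k\sqrt{pN^3}$.

By the inequalities of Markov and Chebyshev, the following hold except with probability $O_\alpha(1/\sqrt{pN})$:
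\begin{itemize}
\item $\Delta\le\alpha pN^2$;
\item at most $pN^2$ pairs are observed;
\item at most $2\alpha pN^2$ uncovered pairs are observed.
\end{itemize}
Assume this event. It depends on neither the frequency nor the reported values.

\subsubsection{Learning One Frequency}

Let $0\le\xi\le\alpha/\eta$ and $Y_{ij}=\varphi(\xi\hd_{ij})$. With a deterministic solver, find $\widehat F\in\cF$ minimizing $\sum\Omega_{ij}|F_{ij}-Y_{ij}|$ to within $\alpha pN^2$. (This tolerance also absorbs the rounding of $Y$.) On a clean pair, $|F^*_{ij}-Y_{ij}|$ is at most $\xi\eta\le\alpha$ if the pair is covered, and at most $1$ otherwise. These errors therefore sum to at most $3\alpha pN^2$. By the triangle inequality,
\[
|\widehat F_{ij}-Y_{ij}|-|F^*_{ij}-Y_{ij}|\ge
\begin{cases}
|\widehat F_{ij}-F^*_{ij}|-2|F^*_{ij}-Y_{ij}|&\text{on clean pairs},\\
-|\widehat F_{ij}-F^*_{ij}|&\text{on outliers}.
\end{cases}
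\]
Summing gives $\sum W_{ij}|\widehat F_{ij}-F^*_{ij}|\le7\alpha pN^2$. The bound on $\Delta$ then gives $\sum|\widehat F_{ij}-F^*_{ij}|\le8\alpha N^2/\gamma$, and so $\sum|\widehat F_{ij}-\varphi(\xi d_{ij})|\le9\alpha N^2/\gamma$.

Write $\chi(x)=\cos x+\sqrt{-1}\sin x$. Combine the cosine and sine estimates into a complex matrix, and project each entry onto the unit disc. The result $\Phi^\xi$ satisfies
\begin{equation}
\label{eq:freq}
\sum|\Phi^\xi_{ij}-\chi(\xi d_{ij})|\le18\alpha N^2/\gamma\qquad\text{for every }\xi\in[0,\alpha/\eta].
\end{equation}

\subsubsection{Combining Frequencies}

Different frequencies may fail on different pairs, so we first average over them. Let $M\ge1$ be the least power of two with $M\ge\alpha R/(2\eta)$, and put $\omega=\alpha/(2M\eta)\le1/R$. Call a pair \emph{regular} if
\[
\sum_{t=1}^{2M}|\Phi^{t\omega}_{ij}-\chi(t\omega d_{ij})|\le M/20 .
\]
By \eqref{eq:freq}, at most $720\alpha N^2/\gamma=\rho^2N^2/2$ unordered pairs are not regular.

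Fix a regular pair and $s\in\{1,2,4,\dots,M\}$. For $t$ uniform in $\{1,\dots,M\}$, the product $\Phi^{(t+s)\omega}_{ij}\,\overline{\Phi^{t\omega}_{ij}}$ lies in the unit disc, and its mean is within $1/10$ of $\chi(s\omega d_{ij})$. Average it over $O(\log(N\log2M))$ independent values of $t$. By Hoeffding's inequality, with probability at least $1-1/N$ the average is within $1/5$ of $\chi(s\omega d_{ij})$, for all regular pairs and all $s$ at once. Its argument then gives $s\omega d_{ij}$ modulo $2\pi$, with error below $1/4$. Only the sampled frequencies are computed, and there are polynomially many.

Since $|\omega d_{ij}|\le1$, the principal argument at $s=1$ is within $1/4$ of $\omega d_{ij}$. Given an estimate of $s\omega d_{ij}$ within $1/4$, double it, and choose the nearest representative of the argument at $2s$. The correct representative is within $3/4<\pi$ of the doubled estimate, so it is the one chosen. By induction we know $M\omega d_{ij}$ to within $1/4$. Dividing by $M\omega$ gives $D_{ij}$ with error at most $\eta/(2\alpha)$. A sufficiently large $K_1$ completes the proof.\qed

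\subsection{Proof of Proposition~\ref{prop:root}}
\label{app:root}

For a triple $(a,b,c)$, let $x$ be the vertex where the three paths between its leaves meet. Let $A$ be the set of leaves in the branch at $x$ containing $a$, and let $B=\X\setminus A$. Put $r_i=d(i,x)-f/2$ on $A$ and $r_i=d(i,x)+f/2$ on $B$. If $|A|\ge2$, the edge from $x$ toward $A$ is internal and has length at least $f$. In that case $r_i=d(i,o)$, where $o$ lies on this edge at distance $f/2$ from $x$. In all cases, for $i\ne j$,
\begin{equation}
\label{eq:sides}
\begin{aligned}
d_{ij}-r_j&=r_i&&\text{if $i,j$ are on opposite sides},\\
d_{ij}-r_j&\le r_i-f&&\text{if $i,j$ are on the same side}.
\end{aligned}
\end{equation}
Call $i$ \emph{$\theta$-correct} if it is placed on its true side and $|y_i-r_i|\le\theta$. Suppose that $2\theta<f$, that $u$ is within $\theta$ of a convex combination of the values $d_{ij}-r_j$ with $j\in B\setminus\{i\}$, and that the same holds for $v$ with $A$ in place of $B$. Then \eqref{eq:sides} shows that assigning $i$ using $(u,v)$ makes it $\theta$-correct.

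\subsubsection{Initialization}

Call an entry of $D$ \emph{inaccurate} if its error exceeds $K_1\eta$. Call a triple \emph{good} if $D_{ab},D_{ac},D_{bc}$ are accurate and rows $a$ and $b$ each have at most $\rho N$ inaccurate entries. At most $\rho N$ rows have more than this. So at most $(3\rho^2+2\rho)N^3\le\delta N^3/100$ triples are not good.

For a good triple, $y_a$ and $y_b$ are within $\frac32K_1\eta$ of $r_a$ and $r_b$. Thus $a$, $b$, and every $i$ with $D_{ia},D_{ib}$ accurate are $3K_1\eta$-correct after Step~2. This leaves at most $2\rho N\le\delta N$ exceptions. It follows that a good triple is kept whenever $|A|,|B|\ge m-\delta N$. It also follows that a good triple that is kept satisfies
\begin{equation}
\label{eq:sizes}
|A|,|B|\ge m-3\delta N\ge(1-9\delta)m\ge\max\{(1-9\delta)n,\,N/4\}.
\end{equation}

Suppose $\cT$ has a split $A^*\mid B^*$ with both sides of size at least $m$. Walk from its edge into $B^*$, always entering the larger branch and collecting the leaves of the other. Stop as soon as at least $\delta N$ leaves have been collected. The branch last entered has at least $(N/3-\delta N)/2\ge N/8$ leaves. Choose $a\in A^*$, $b$ in this branch, and $c$ among the collected leaves. Then $A$ consists of $A^*$ and fewer than $\delta N$ other leaves, so $|A|,|B|\ge m-\delta N$. There are at least $\delta N^3/24$ such triples. More than $\delta N^3/48$ of them are good, and hence kept.

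Every binary tree has a split with both sides of size at least $N/3$. So Step~2 can return $\emptyset$ only when $m=n$ and $\cT_n=\emptyset$. If it does not return, more than half of the kept triples are good, since $1/100<1/96$.

\subsubsection{Refinement}

Fix a good kept triple. Suppose that at the start of a round all items outside a set $S$ are $\theta$-correct, where $|S|\le\beta N/16$ and $2(\theta+\eta)<f$. Initially this holds with $\theta=3K_1\eta$, because $2\rho\le\beta/16$.

Let $s_i$ be the number of observed pairs between $i$ and $S$. Call a term in the median $u_i$ \emph{reliable} if its pair is clean and $j\notin S$. A reliable term has $j\in B$ and is within $\theta+\eta$ of $d_{ij}-r_j$. All but at most $s_i$ clean pairs from $i$ to $B$ give reliable terms. Every unreliable term comes from $S$ or from an outlier between $i$ and $B$. By \eqref{eq:sizes} and Lemma~\ref{lem:pattern}(a), the number of reliable terms minus the number of unreliable ones is at least
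\[
\sum_{j\in B}W_{ij}-2s_i\ge\beta pN/4-2s_i.
\]
If $s_i<\beta pN/8$, the median therefore lies between the smallest and largest reliable terms. The same holds for $v_i$, so $i$ is $(\theta+\eta)$-correct after the round.

Let $S'$ be the set of items that are not $(\theta+\eta)$-correct after the round. By Lemma~\ref{lem:pattern}(b),
\[
\frac{\beta pN}{8}|S'|\le\1_{S'}^\top\Omega\1_S\le p|S||S'|+K_0\sqrt{pN|S||S'|}.
\]
The first term on the right is at most half of the left side. Hence, for large $N$,
\[
|S'|\le\Bigl(\frac{16K_0}{\beta}\Bigr)^2\frac{|S|}{pN}\le\frac{|S|}{\sqrt{pN}}.
\]
This holds for every $S$ of the stated size, so it can be iterated. After $\lceil2\ell\rceil\le3\ell$ rounds, the number of exceptions is at most $(\beta N/16)(pN)^{-\ell}=\beta/16<1$. The error bound never exceeds $(3K_1+3)\ell\eta\le g-\eta<f/2$, as the induction requires. All items end up $(g-\eta)$-correct.\qed

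\subsection{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

We construct a random tree on which every estimator fails. Let $k=\lceil n/\log^2N\rceil$, so that $k<n$ for large $N$. Form $G=\lfloor N/(n+k)\rfloor\ge N/(4n)$ disjoint groups, each with $n$ \emph{fixed} and $k$ \emph{movable} items. There are at least $N/(4\log^2N)$ movable items in all.

In each group, give the fixed items the levels $k+1,\dots,k+n$. Give the $r$th movable item level $r$ or level $k+n+r$, according to an independent fair bit. The distance between two items in a group is twice the larger of their levels. Number the groups and the leftover single items consecutively as blocks, and put distinct blocks $t,t'$ at distance $2(2k+n+\max(t,t'))$. This is a binary ultrametric with integer distances at most $5N$.

The $n$ lowest items of a group form the only cluster of size $n$ contained in it. Its split belongs to $\cT_n$, and it contains exactly those movable items that took the lower level. Thus $\cT_n$ determines all the bits.

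On an outlier between a movable and a fixed item of the same group, the adversary reports the distance for the opposite bit. All other reports are truthful. Call a movable item \emph{isolated} if none of its pairs with movable items of its group is observed. It fails to be isolated with probability at most $p(k-1)=O(1/\log N)$. By Markov's inequality, with probability $1-o(1)$ at least $N/(8\log^2N)$ items are isolated.

Condition on which pairs of movable items are observed, and reveal the bits of those that are not isolated. Each remaining bit influences only its own $n$ pairs with fixed items, so these bits are independent given the data. If a bit has equally many clean pairs and outliers, its posterior is uniform. Such ties occur independently. Put $\nu=np\sqrt{q(1-q)}$ and $r=\lfloor\nu\rfloor$. Using $n-2r\ge n(1-p)$ and Stirling's formula, a tie has probability at least
\begin{align*}
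\frac{n!}{(r!)^2(n-2r)!}\bigl(p^2q(1-q)\bigr)^r(1-p)^{n-2r}
&\ge(1-p)^n\Bigl(\frac{\nu^r}{r!}\Bigr)^2\\
&\ge(1-p)^n\,\frac{e^{2\nu-4}}{1+\nu},
\end{align*}
where $0^0=1$. Since $p\to0$ and $np=O(\log N)$, this is
\[
\exp\bigl(-npI(q)-o(\log N)\bigr)\ge N^{-1+\epsilon-o(1)}.
\]
The probability of guessing all bits correctly is therefore at most
\[
o(1)+\bigl(1-\tfrac12N^{-1+\epsilon-o(1)}\bigr)^{N/(8\log^2N)}=o(1).
\]
Some fixed choice of the bits has success probability no larger than this average.\qed

\subsection{Proof of Theorem~\ref{thm:limits}}
\label{app:limits}

Give each item $j<N$ the level $j$, and give item $N$ the level $n-\frac12$ or $n+\frac12$. Taking twice the larger level as the distance defines two tree metrics $d$ and $d'$, with internal edges of length at least $1/2$. Their prunings differ, since they contain the incompatible splits with sides $\{1,\dots,n-1,N\}$ and $\{1,\dots,n\}$. The metrics differ only on pairs containing $N$, and by at most $2$.

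(a) When $q\ge1/2$, the adversary can make each observed pair report the value of the other metric with probability exactly $1/2$, independently. The data then have the same law under both trees.

(b) By rescaling, assume $\eta=16/\ell$, so that $\ell\eta/32=1/2$. We claim that with probability $1-o(1)$ there are numbers $z_i\in[-2,2]$, depending only on $\Omega$, such that
\begin{equation}
\label{eq:hide}
|d'_{ij}+z_i+z_j-d_{ij}|\le\eta\qquad\text{for all observed pairs.}
\end{equation}
Let $L=\lfloor\ell/4\rfloor$. If $L=0$, then $\eta>2$ and we take $z=0$. Otherwise $2/L\le\eta$. Consider the subgraph of the sampling graph induced on the items within $L$ steps of item $N$. If it has a cycle, then some path of length $t\le2L$ from item $N$ has an extra edge from its last vertex to an earlier one. This has probability at most
\[
\sum_{t\le2L}tp(pN)^t\le4L^2(pN)^{3L}/N\le4L^2N^{-1/4}=o(1).
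\]
So assume the subgraph is a tree. For an item $i$ at depth $t\in\{1,\dots,L\}$, whose path from item $N$ starts with the neighbor $j$, set
\[
z_i=(-1)^t\Bigl(1-\frac{t-1}{L}\Bigr)(d'_{Nj}-d_{Nj}).
\]
Set $z_i=0$ for all other items. The left side of \eqref{eq:hide} vanishes on observed pairs containing $N$, and is at most $2/L$ on the other observed pairs. This proves the claim.

In both trees, lengthen the edge at each leaf $i$ by an independent amount $b_i$, uniform on $[0,N^2]$. Under the first tree, report the exact distances $d_{ij}+b_i+b_j$. Under the second, report $d_{ij}+(b_i-z_i)+(b_j-z_j)$ when $z$ exists, which \eqref{eq:hide} permits, and report truthfully otherwise. Given $\Omega$, the laws of $b$ and $b-z$ are within $2/N$ in total variation. The two laws of the data are therefore within $o(1)$, and under one of them the estimator succeeds with probability at most $1/2+o(1)$.\qed

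\end{document}
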